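\documentclass[a4paper,11pt]{article}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}

\newcommand{\ZZ}{\mathbb{Z}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\norone}[1]{\left\|#1\right\|_1}
\newcommand{\norinf}[1]{\left\|#1\right\|_\infty}
\newcommand{\floor}[1]{\left\lfloor #1\right\rfloor}
\newcommand{\ceil}[1]{\left\lceil #1\right\rceil}
\DeclareMathOperator{\lcm}{lcm}

\title{A Short Proof of the Graver Bound\\ for Two-Stage Stochastic IPs}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Consider a $2$-stage stochastic integer program with $s$ first-stage variables, $r$ constraints per scenario and coefficients of absolute value at most $\Delta$. Klein proved that the Graver elements of its constraint matrix are bounded by a doubly exponential function of $r$, $s$ and $\Delta$.

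We give a short proof of this theorem from the pigeonhole principle and Cramer's rule. We scale a long kernel vector down until its first-stage part is almost integral, and then round each scenario separately. The Steinitz Lemma and intersections of cones are not needed.

The proof gives the better bound $2^{O((r\Delta)^r)}\cdot(2rs\Delta)^{O(rs)}$, which is only singly exponential in $s$. Klein's lemma on common subsums follows as a special case, and the argument extends to multi-stage stochastic IPs.
\end{abstract}

\section{Introduction}

An \emph{integer program} (IP) asks for
\[
  \max\{c^Tx \mid \mathcal{A}x=b,\ l\le x\le u,\ x \text{ integral}\}.
\]
The problem is NP-hard, but it becomes tractable for several classes of block-structured matrices $\mathcal{A}$. Many of the algorithms for these classes depend on one fact: the minimal integral vectors in the kernel of $\mathcal{A}$ are short. This paper gives a simpler proof of that fact for $2$-stage stochastic matrices.

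\subsection{Two-Stage Stochastic Matrices}

In a $2$-stage stochastic IP, a first decision is fixed in advance, and a second decision is made in each of $n$ scenarios. The constraint matrix is
\[
  \mathcal{A}=\begin{pmatrix}
  A^{(1)} & B^{(1)} & & \\
  \vdots & & \ddots & \\
  A^{(n)} & & & B^{(n)}
  \end{pmatrix},
  \qquad A^{(i)}\in\ZZ^{r\times s},\quad B^{(i)}\in\ZZ^{r\times t},
\]
with all entries at most $\Delta$ in absolute value. Here $r,s,\Delta$ are positive integers. The width $t$ plays no role below, and we allow it to vary with $i$. We split a vector $y$ into its first-stage part $y^{(0)}\in\RR^s$ and the parts $y^{(1)},\dots,y^{(n)}$ belonging to $B^{(1)},\dots,B^{(n)}$. Inequalities, floors and ceilings of vectors are meant entrywise.

\subsection{Graver Elements and Earlier Bounds}

A \emph{cycle} is an integral vector in the kernel of $\mathcal{A}$. A nonzero cycle is a \emph{Graver element} \cite{Graver} if it is not the sum of two nonzero cycles lying in a common orthant. In particular, a nonzero cycle $y\ge0$ is a Graver element exactly if $0$ and $y$ are the only cycles $g$ with $0\le g\le y$. Every feasible solution that is not optimal can be improved by adding a Graver element. A bound on their norm therefore limits the search for an augmenting step.

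Hemmecke and Schultz \cite{HS} showed, for identical blocks, that there is a bound independent of $n$. The first explicit bound is due to Klein \cite[Theorem~2]{Klein}: every Graver element $y$ of $\mathcal{A}$ satisfies
\begin{equation}\label{eq:klein}
  \norone{y^{(i)}}\le (rs\Delta)^{O\left(rs(2r\Delta+1)^{rs^2}\right)}
  \qquad\text{for } 0\le i\le n.
\end{equation}
(In such estimates the base is understood to be at least $2$.)

Klein's proof has three layers. First, $y$ is decomposed in each scenario into Graver elements of $(A^{(i)}\ B^{(i)})$, which are bounded by means of the Steinitz Lemma \cite{EHK}. Second, a lemma on multisets with equal sums selects a few of these pieces in every scenario so that the first-stage parts agree. Third, that lemma is proved by passing to basic solutions and bounding the generators of an intersection of integer cones, again with the Steinitz Lemma.

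Later work improved the third layer. Cslovjecsek, Eisenbrand, Pilipczuk, Venzin and Weismantel \cite[Theorem~4.1]{CEPVW} gave a new proof of the multiset lemma with a better bound, which also allows the sums to differ slightly. It too works with cones spanned by bases, and it is the simplest earlier proof we know. Jansen, Klein and Reuter \cite{JKR} sharpened the estimates for intersections of integer cones and obtained the Graver bound $3^{O(s^s(2r\Delta+1)^{rs})}$. All these Graver bounds are doubly exponential in $s$.

We replace the three layers by Dirichlet's approximation theorem and one rounding step.

\begin{lemma}[Dirichlet]\label{lem:dirichlet}
For every $\alpha\in\RR^s$ and every integer $Q\ge1$ there are an integer $q$ with $1\le q\le Q^s$ and a vector $v\in\ZZ^s$ such that $\norinf{q\alpha-v}<1/Q$.
\end{lemma}

\begin{proof}
Cut $[0,1)^s$ into $Q^s$ half-open cubes of side $1/Q$. Two of the points $k\alpha-\floor{k\alpha}$ with $k=0,\dots,Q^s$ lie in the same cube. Subtract them.
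\end{proof}

\subsection{Our Results}

Throughout, let $D=(r\Delta)^r$. The rounding step is the following statement about a single block. Note that it leaves the integral entries of $x$ unchanged.

\begin{lemma}\label{lem:round}
Let $C$ be an integer matrix with $r$ rows and entries at most $\Delta$ in absolute value. If a real vector $x$ satisfies $\norone{Cx}<1/D$, then there is a vector $z$ with
\[
  Cz=0 \qquad\text{and}\qquad \floor{x}\le z\le\ceil{x}
\]
such that $kz$ is integral for some $k\in\{1,\dots,D\}$.
\end{lemma}

From Lemmas~\ref{lem:dirichlet} and~\ref{lem:round} we obtain that every Graver element $y$ of $\mathcal{A}$ satisfies
\begin{equation}\label{eq:new}
  \norone{y^{(i)}}\le 2^{O((r\Delta)^r)}\cdot(2rs\Delta)^{O(rs)}
  \qquad\text{for } 0\le i\le n
\end{equation}
(Theorem~\ref{thm:main}). This implies \eqref{eq:klein}. We are not aware of an earlier Graver bound for these matrices that is singly exponential in $s$. Algorithms that avoid a doubly exponential dependence on $s$ are known, by methods that bypass this bound \cite{CKLPP,ER,Ligthart}.

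Klein's multiset lemma is now a consequence of the theorem (Corollary~\ref{cor:multisets}). Section~\ref{sec:lower} compares \eqref{eq:new} with his lower bound, and Section~\ref{sec:multi} treats more than two stages.

The ingredients of the proof are classical. Frank and Tardos \cite{FT} used simultaneous approximation to replace a long vector by a short one that behaves in the same way on small linear forms. Lemma~\ref{lem:round} is a version of the principle that a nearly feasible system with integer data is feasible, familiar from the ellipsoid method \cite{GL}. Scaling by a common multiple of all possible determinants appears in \cite{CEPVW}, and for dimension one already in \cite{Klein}. It is used together with the merging of equal columns in \cite[Lemma~8]{Ligthart}. Our contribution is to apply Dirichlet's theorem to the first stage, after which the scenarios can be handled independently.

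\section{The Bound for Two-Stage Stochastic IPs}

We first derive the bound from Lemma~\ref{lem:round}, whose proof follows in Section~\ref{sec:round}. Put
\[
  M=\lcm(1,\dots,D),\qquad m=s+(2\Delta+1)^r,\qquad Q=2rm\Delta D .
\]
The number $M$ clears the denominators in Lemma~\ref{lem:round}, $m$ will bound the number of variables in one scenario, and $1/Q$ is the accuracy of the approximation.

\begin{theorem}\label{thm:main}
Every Graver element $y$ of $\mathcal{A}$ satisfies
\[
  \norone{y^{(i)}}\le L:=mMQ^{s+1}\qquad\text{for } 0\le i\le n.
\]
\end{theorem}

\begin{proof}
By changing signs of columns we may assume $y\ge0$. If some $B^{(i)}$ has two equal columns, delete one and add its entry of $y$ to that of the other. This preserves $\norone{y^{(i)}}$. The new vector is still a Graver element, since any cycle between $0$ and it can be split back into a cycle between $0$ and $y$. So we may assume that each $C^{(i)}=(A^{(i)}\ B^{(i)})$ has at most $m$ columns.

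Let $w=\floor{y/M}$ and $W=\norinf{w}$. If $W<Q^{s+1}$, then $\norinf{y}<MQ^{s+1}$ and we are done. Suppose that $W\ge Q^{s+1}$, and fix an index $j$ with $w_j=W$.

\medskip\noindent\textbf{Scaling.}
Lemma~\ref{lem:dirichlet}, applied to $w^{(0)}/W$, gives an integer $1\le q\le Q^s$ such that, for $\lambda=q/W\le 1/Q$, the vector $\lambda w^{(0)}$ is at $\ell_\infty$-distance less than $1/Q$ from $\ZZ^s$. Obtain $x$ from $\lambda w$ by rounding the first-stage entries to the nearest integers. Then $0\le x\le w$ and $x_j=q$, because $0\le\lambda w\le w$ and $\lambda w_j=q$. Moreover,
\[
  \norinf{x-\lambda y/M}\le\norinf{x-\lambda w}+\lambda\norinf{w-y/M}<2/Q .
\]
As $\lambda y/M$ lies in the kernel of $\mathcal{A}$, every scenario $i$ satisfies
\[
  \norone{C^{(i)}\binom{x^{(0)}}{x^{(i)}}}<rm\Delta\cdot\frac2Q=\frac1D .
\]

\medskip\noindent\textbf{Rounding.}
Apply Lemma~\ref{lem:round} in each scenario. None of these applications changes the integral vector $x^{(0)}$. Hence the results fit together to a vector $z$ with $\mathcal{A}z=0$ and $\floor{x}\le z\le\ceil{x}$ for which $Mz$ is integral. In particular $0\le z\le w$ and $z_j=q$. Thus $Mz$ is a cycle with
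\[
  0\le Mz\le Mw\le y \qquad\text{and}\qquad 0<Mz_j=Mq<MW\le y_j .
\]
So $y$ is not a Graver element, a contradiction.
\end{proof}

To compare $L$ with \eqref{eq:klein}, note that $m\le Q=(2rs\Delta)^{O(r)}$, so $L\le M\cdot(2rs\Delta)^{O(rs)}$. The trivial estimate $M\le D^D$ gives
\[
  L\le(2rs\Delta)^{O(r(r\Delta)^r+rs)} .
\]
Both $r(r\Delta)^r$ and $rs$ are at most $rs(2r\Delta+1)^{rs^2}$, which proves \eqref{eq:klein}. The estimate $\lcm(1,\dots,N)<3^N$ of Hanson \cite{Hanson} gives \eqref{eq:new}.

\subsubsection*{Consequence for the Augmenting Step}

Klein's algorithm \cite[Theorem~3]{Klein} finds an augmenting step by listing the possible first-stage parts and solving $n$ independent IPs for each of them. It uses the Graver bound only as a number. His running time therefore follows from Theorem~\ref{thm:main} exactly as it does from \eqref{eq:klein}, with at most $(2L+1)^s$ first-stage parts to list. We change nothing in that deduction.

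\subsection{Proof of Lemma~\ref{lem:round}}\label{sec:round}

\begin{proof}
Consider the linear program
\[
  \min\bigl\{\mathbf{1}^T(e+f) \bigm| Cz+e-f=0,\ \floor{x}\le z\le\ceil{x},\ e,f\in\RR^r_{\ge0}\bigr\}.
\]
The choice $z=x$ shows that its optimal value lies in $[0,1/D)$. Take an optimal basic solution. Its nonbasic variables are at their bounds, which are integers. Its $r$ basic variables therefore solve a system with integral right-hand side whose matrix is a nonsingular $r\times r$ submatrix of $(C\ \ I\ \ {-I})$. Let $k$ be the absolute value of the determinant, so that $1\le k\le r!\,\Delta^r\le D$. By Cramer's rule all variables are integer multiples of $1/k$, and so is the optimal value. Being smaller than $1/D\le 1/k$, this value is $0$. Hence $e=f=0$ and $Cz=0$.
\end{proof}

This completes the proof of Theorem~\ref{thm:main}.

\subsection{Multisets with Equal Sums}

We now recover the structural lemma \cite[Lemma~2]{Klein}, with a bound of the form obtained in \cite{CEPVW}.

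\begin{corollary}\label{cor:multisets}
Let $T_1,\dots,T_n$ be nonempty finite multisets of vectors in $\{0,\dots,\Delta\}^d$, all with the same sum $b$. Then there are nonempty submultisets $S_i\subseteq T_i$, all with the same sum, such that $|S_i|\le 2^{O((d\Delta)^d)}$.
\end{corollary}

\begin{proof}
If $b=0$, all vectors are zero and singletons will do. Otherwise let $A^{(i)}=-I_d$, and let the columns of $B^{(i)}$ be the elements of $T_i$. Then $(b,\mathbf 1,\dots,\mathbf 1)$ is a nonnegative cycle, and hence a sum of nonnegative Graver elements. One of them, say $g$, has $g^{(0)}\ne0$. For $i\ge1$, the $0/1$ vector $g^{(i)}$ selects a submultiset $S_i$ with sum $g^{(0)}$, so $S_i$ is nonempty. Finally, $|S_i|=\norone{g^{(i)}}\le2^{O((d\Delta)^d)}$ by \eqref{eq:new} with $r=s=d$.
\end{proof}

For $\Delta\ge2$ we have $d\le\Delta^{d-1}$ and thus $(d\Delta)^d\le\Delta^{d^2}$. So the corollary implies the bound $(d\Delta)^{O(d\Delta^{d^2})}$ stated in \cite{Klein}. That bound has to be read with $\Delta\ge2$, as its proof estimates the size of $\{0,\dots,\Delta\}^d$ by $\Delta^d$.

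\section{Comparison with the Lower Bound}\label{sec:lower}

The only doubly exponential factor of $L$ is the least common multiple $M$. A construction of Klein \cite[Section~3]{Klein}, which we recall, shows that a factor of this kind is necessary.

Let $s=1$ and $\Delta\ge2$. For each integer $1\le k<\Delta^r$, with digits $a_0,\dots,a_{r-1}$ in base $\Delta$, take a scenario with variables $\xi_0,\dots,\xi_{r-1}$ and the $r$ equations
\[
  y^{(0)}=\sum_{j=0}^{r-1}a_j\xi_j,\qquad \xi_j=\Delta\xi_{j-1}\quad(1\le j<r).
\]
They imply $y^{(0)}=k\xi_0$. Nonzero cycles exist, and in each of them $y^{(0)}$ is a nonzero multiple of $\lcm(1,\dots,\Delta^r-1)$. By Chebyshev's estimate, this number is $2^{\Omega(\Delta^r)}$.

For fixed $r$ and $s$, the upper bound \eqref{eq:new} is $2^{O(\Delta^r)}$. It is thus optimal up to a constant factor in the exponent.

\section{More Than Two Stages}\label{sec:multi}

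The columns of a \emph{multi-stage stochastic matrix} $\mathcal{M}$ are distributed over the nodes of a rooted tree. The leaves are on level $0$ and the root is on level $\tau\ge1$. A node on level $i\ge1$ has $s_i$ columns, and a leaf may have any number. Each leaf owns $r$ rows, and every row is owned by one leaf. These rows vanish outside the columns of that leaf and of its ancestors. All entries are integers of absolute value at most $\Delta$. We write $y^{(a)}$ for the part of a vector $y$ that belongs to the node $a$.

Aschenbrenner and Hemmecke \cite{AH} proved a finiteness theorem for the Graver elements of such matrices. Klein \cite[Theorem~4]{Klein} bounded them by a tower of $\tau+1$ exponentials, and Klein and Reuter \cite{KR} were the first to remove the tower. Our argument also gives a bound without a tower, if Lemma~\ref{lem:dirichlet} is applied once at every inner node. In this section let
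\begin{align*}
  m&=s_1+\dots+s_\tau+(2\Delta+1)^r, & Q&=2rm\Delta D,\\
  Q_i&=Q^{(s_1+1)\cdots(s_i+1)}\quad(Q_0=Q), & M&=\lcm(1,\dots,DQ_{\tau-1}/Q).
\end{align*}

\begin{theorem}
Every Graver element $y$ of $\mathcal{M}$ satisfies $\norinf{y}<MQ_\tau\le 3^{Q_{\tau-1}}Q_\tau$.
\end{theorem}

\begin{proof}
The second inequality follows from Hanson's estimate and $D\le Q$. For the first, assume as before that $y\ge0$ and that no leaf has two equal columns. Merging columns does not decrease $\norinf{y}$. Put $w=\floor{y/M}$ and $W=\norinf{w}$, and suppose for a contradiction that $W\ge Q_\tau$.

\medskip\noindent\textbf{Scaling.}
Visit the inner nodes from the root downwards. At a node $a$ on level $i$, use Lemma~\ref{lem:dirichlet} to choose an integer $1\le q_a\le Q_{i-1}^{s_i}=Q_i/Q_{i-1}$ and an integral vector $v_a$ with
\[
  \norinf{p_a w^{(a)}/W-v_a}<1/Q_{i-1}.
\]
Here $p_a$ is the product of $q_a$ and the multipliers already chosen at the ancestors of $a$. Let $q$ be the multiplier of the root, and let $\lambda=q/W<1$.

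\medskip\noindent\textbf{Rounding.}
Fix a leaf, and restrict all vectors to the at most $m$ columns of this leaf and its ancestors. Let $p$ be the value $p_a$ at its parent. The bounds on the multipliers telescope. They give $p\le Q_\tau/Q\le W/Q$, and they show that $p/p_a$ is an integer of size at most $Q_{i-1}/Q$ for the ancestor $a$ on level $i$.

Obtain $x$ from $pw/W$ by replacing the part of each ancestor $a$ with the integral vector $(p/p_a)v_a$. This moves every entry by less than $1/Q$. Since also $p/W\le1/Q$, the vector $x$ is at $\ell_\infty$-distance less than $2/Q$ from $py/(WM)$. So Lemma~\ref{lem:round} applies to the $r$ rows of the leaf. It yields a vector $\zeta$ in their kernel that agrees with $x$ on the ancestors and satisfies $\floor{pw/W}\le\zeta\le\ceil{pw/W}$, with $k\zeta$ integral for some $1\le k\le D$.

Let $h=p/q$, an integer of size at most $Q_{\tau-1}/Q$. As $hk$ divides $M$, the vector $M\zeta/h$ is integral. As $pw/W=h\lambda w$, we have $\floor{\lambda w}\le\zeta/h\le\ceil{\lambda w}$. On an ancestor $a$ the vector $\zeta/h$ equals $(q/p_a)v_a$, which does not depend on the leaf.

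\medskip
The vectors $\zeta/h$ of all leaves therefore fit together to a vector $z$ such that $Mz$ is a cycle and $\floor{\lambda w}\le z\le\ceil{\lambda w}$. Then $0\le Mz\le Mw\le y$. At an index $j$ with $w_j=W$ we have $0<Mz_j=Mq<y_j$. So $y$ is not a Graver element.
\end{proof}

\begin{thebibliography}{99}

\bibitem{AH}
M.~Aschenbrenner and R.~Hemmecke.
Finiteness theorems in stochastic integer programming.
\emph{Found. Comput. Math.}, 7(2):183--227, 2007.

\bibitem{CEPVW}
J.~Cslovjecsek, F.~Eisenbrand, M.~Pilipczuk, M.~Venzin, and R.~Weismantel.
Efficient sequential and parallel algorithms for multistage stochastic integer programming using proximity.
In \emph{ESA 2021}. Numbering as in arXiv:2012.11742.

\bibitem{CKLPP}
J.~Cslovjecsek, M.~Kouteck\'y, A.~Lassota, M.~Pilipczuk, and A.~Polak.
Parameterized algorithms for block-structured integer programs with large entries.
\emph{TheoretiCS}, 2025. arXiv:2311.01890.

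\bibitem{EHK}
F.~Eisenbrand, C.~Hunkenschr\"oder, and K.-M.~Klein.
Faster algorithms for integer programs with block structure.
In \emph{ICALP 2018}, pages 49:1--49:13.

\bibitem{ER}
F.~Eisenbrand and T.~Rothvoss.
A parameterized linear formulation of the integer hull.
In \emph{SODA 2026}.

\bibitem{FT}
A.~Frank and \'E.~Tardos.
An application of simultaneous Diophantine approximation in combinatorial optimization.
\emph{Combinatorica}, 7(1):49--65, 1987.

\bibitem{GL}
P.~G\'acs and L.~Lov\'asz.
Khachiyan's algorithm for linear programming.
\emph{Math. Programming Study}, 14:61--68, 1981.

\bibitem{Graver}
J.~E.~Graver.
On the foundations of linear and integer linear programming~I.
\emph{Math. Program.}, 9:207--226, 1975.

\bibitem{Hanson}
D.~Hanson.
On the product of the primes.
\emph{Canad. Math. Bull.}, 15:33--37, 1972.

\bibitem{HS}
R.~Hemmecke and R.~Schultz.
Decomposition of test sets in stochastic integer programming.
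\emph{Math. Program.}, 94:323--341, 2003.

\bibitem{JKR}
K.~Jansen, K.-M.~Klein, and J.~Reuter.
Complexity bounds for block-IPs.
Technical Report 2101, Department of Computer Science, Kiel University, 2021.

\bibitem{Klein}
K.-M.~Klein.
About the complexity of two-stage stochastic IPs.
arXiv:1901.01135, 2019.

\bibitem{KR}
K.-M.~Klein and J.~Reuter.
Collapsing the tower -- on the complexity of multistage stochastic IPs.
In \emph{SODA 2022}. arXiv:2110.12743.

\bibitem{Ligthart}
K.~Ligthart.
Value functions of separable convex integer programs are periodically convex.
arXiv:2606.30330, 2026.

\end{thebibliography}

\end{document}
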